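# Maximum Conditional Entropy Is the Computational Limit of Learning from Linear Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a loss function $L$ and the joint law $\mu$ of a label and an unknown linear function of the features, what is the least risk that a polynomial-time learner can guarantee? We show that the answer is a maximum conditional entropy $H^*(\mu)$, taken under conditional cross-moment constraints. This holds for every loss on a finite label set and every $\mu$, specified up to Wasserstein distance of any order $1\le p<2$. It fails at $p=2$. The lower bound allows arbitrary prediction rules. It is unconditional for statistical query algorithms, and it holds for all algorithms if learning $k$-sparse noisy parities takes time $n^{\Omega(k)}$. For binary classification the limit is exactly half the optimal hinge loss. For every loss of subquadratic growth, we also obtain the exact approximation ratio of agnostic learning with linear predictors. The main tool is a factorization of the parity of $k$ bits into two Boolean functions, each approximable in $L^p$ by a polynomial of degree $o(k)$.

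## 1 Introduction

Suppose that some linear score $S=A\mathbf X$ of a high-dimensional feature vector is informative about a label $Y$. Empirical risk minimization (ERM) can find such a score from few samples, but for many losses it is intractable. Farnia and Tse [1] proposed a tractable alternative, based on the generalized entropy of Grünwald and Dawid [2]. One keeps the feature marginal and the cross-moments between features and label, and predicts as if the data had the largest conditional entropy consistent with them. This discards information. Could a better efficient algorithm have used it?

Two kinds of partial answer are known. The first treats particular problems. Agnostic learning of halfspaces [3, 4] and of a ReLU [5] admits no constant approximation ratio under suitable assumptions, and the optimal statistical query error is known for Massart noise [6]. The second treats particular algorithms. The hinge loss is optimal up to a factor of two among convex losses, in the worst case for a given margin error [7], and kernel methods can improve on it only slightly [8].

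On the algorithmic side, multicalibration [9] produces a predictor that competes with linear scores under all convex losses [10]. Recent convex dualities [11] certify the least loss attainable over the linear span of a fixed class. They do not limit a general algorithm, which may form products of features or use any other nonlinear statistic.

We determine the limit for all efficient algorithms, separately for each loss and each law of $(S,Y)$. It is attained by a local form of the minimax approach:

1. Partition the feature space into cells.
2. Revise the partition until, within cells, the features are nearly uncorrelated with the label.
3. Use a Bayes action in each cell.

In the worst case, the risk of this procedure is the largest conditional entropy of $Y$ given a partition on whose cells $S$ and $Y$ are uncorrelated. The algorithm is essentially that of [9, 10]. Our contribution is the converse: **no efficient learner can guarantee less.** The conclusion resembles Raghavendra's theorem for constraint satisfaction [12], in that one convex relaxation is optimal for every problem in a large family.

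The difficulty is that the score must be controlled in mean as well as in probability. Standard reductions, such as [3], use low-degree polynomials that behave correctly on most inputs and may be huge on the rest. A bounded loss ignores these exceptions, but an unbounded loss does not. We remove this obstacle by factoring parity.

Our construction builds on a phenomenon found by Heilman and Ivanisvili [13] in their counterexample to heat smoothing. Below $L^2$, one can gain a constant factor in degree and iterate the gain through multilinear substitution. We need two Boolean functions with a prescribed product, and both must gain at once. We obtain them by combining an explicit initial gain with the amplification scheme of Moore and Shannon [14].

## 2 Two Examples

### 2.1 Classification: 0-1 Loss

Let $Y$ be uniform on $\{0,1\}$. Let $S=0$ when $Y=0$, and let $S$ be a uniform sign when $Y=1$. Call this law $\mu_0$. The score determines the label, since $Y=S^2$, although the two are uncorrelated.

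Suppose that the data have a linear score whose joint law with $Y$ is close to $\mu_0$. If it is close in mean square, regression on quadratic features achieves error near zero. If it is close in $p$th mean for some $p<2$, we show that no efficient learner can guarantee a constant advantage over random guessing. This is true however small the fixed discrepancy is.

### 2.2 Regression: Absolute Error

Let $\sigma(s)=\max\{s,\lambda s\}$ be a leaky ReLU, with $0<\lambda\le1$, and consider the nonconvex benchmark
$$\mathrm{OPT}=\min_{\|\mathbf w\|_1\le B}\mathbb E\,|\sigma(\mathbf w^T\mathbf X)-Y|.$$
Minimizing the convex loss $|\mathbf w^T\mathbf X-\sigma^{-1}(Y)|$ gives risk at most $\mathrm{OPT}/\lambda+\epsilon$. We show that the factor $1/\lambda$ is optimal among efficient learners, whatever prediction rule they output.

## 3 Principle of Maximum Conditional Entropy for Efficient Learners

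### 3.1 Entropy, Profiles, Efficient Risk

Fix a label set $\mathcal Y$ of size $K$, its probability simplex $\Delta$, and the one-hot encoding $\boldsymbol\theta:\mathcal Y\to\Delta$. A loss $L:\mathcal Y\times\mathcal A\to[0,\infty)$ has the entropy
$$H(v)=\inf_{a\in\mathcal A}\sum_y v_yL(y,a),\qquad v\in\Delta .$$
This function is concave and continuous. It is upper semicontinuous as an infimum of linear functions, and lower semicontinuous by [15, Theorem 10.2]. We write $H(Y|Z)=\mathbb E\,H(P_{Y|Z})$.

Fix also a score dimension $r$, and give $\mathbb R^r$ the $\ell_1$ norm. A *task* is a distribution on $[-1,1]^d\times\mathcal Y$ together with a bound $B\ge1$. A *score* is $S=A\mathbf X$, where $A\in\mathbb R^{r\times d}$ and $\|A\|_1:=\sum_{ij}|A_{ij}|\le B$. Its *profile* is the law of $(S,Y)$.

We compare profiles in the Wasserstein distance $W_p$ for the metric $\|s-s'\|+\mathbf 1(y\ne y')$. Convergence in $W_p$ is equivalent to weak convergence together with convergence of $p$th moments [16, Theorem 6.9].

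A learner receives $d$, $B$ and independent samples. It outputs a possibly randomized rule $\psi$, whose risk is $\mathbb E\,L(Y,\psi(\mathbf X))$. Guarantees must hold with probability at least $2/3$. We use two notions of efficiency, each with an arbitrary constant $C$.

- A *polynomial-time* learner uses at most $C(dB)^C$ operations. The loss of its rule on an example can be evaluated within the same bound.
- An *efficient statistical query (SQ)* learner [17] sees no samples. It asks for at most $C(dB)^C$ expectations of functions bounded by $1$, each answered to within $1/(C(dB)^C)$. Its computation is unrestricted.

In either model, the **efficient risk** $\mathcal R_p(\mu)$ is the infimum of the numbers $\rho$ with the following property. For some $\delta>0$, some efficient learner has risk at most $\rho$ on every task that has a profile within $W_p$-distance $\delta$ of $\mu$. The learner and its exponent may depend on $\mu$, $\rho$ and $\delta$. It is not told $A$.

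### 3.2 Maximum Conditional Entropy & Convex Surrogates

Call a triple $(S,Y,V)$, with $V\in\Delta$, *admissible* if
$$\mathbb E\big[(\boldsymbol\theta(Y)-V)\,(1,S^T)\,\big|\,V\big]=0. \tag{1}$$
Thus, given $V$, the label has distribution $V$ and its encoding is uncorrelated with the score. Let $\Gamma(\mu)$ be the set of laws of admissible triples with $(S,Y)\sim\mu$. It is nonempty, since $V=\boldsymbol\theta(Y)$ is admissible. Define
$$H^*(\mu)=\sup_{\Gamma(\mu)}H(Y|V). \tag{2}$$

Let $\Phi$ be the set of functions $\phi:\mathbb R^r\times\mathcal Y\to[0,\infty)$ that are convex in $s$ and satisfy
$$\sum_yv_y\,\phi(s,y)\ge H(v)\qquad\text{for all }s\in\mathbb R^r,\ v\in\Delta. \tag{3}$$
These are the convex surrogates for $L$. The use of entropy comparison to characterize surrogates also appears in [11].

**Theorem 1.** *If $\mu$ has a finite first moment, the supremum in (2) is attained and*
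$$H^*(\mu)=\inf_{\phi\in\Phi}\mathbb E_\mu\,\phi(S,Y).$$
*The infimum may be restricted to $\phi$ that are Lipschitz in $s$. If $\mu$ has a finite $p$th moment, $p\ge1$, then for every $\delta>0$ there is a finitely supported admissible triple with $W_p(P_{S,Y},\mu)\le\delta$ and $H(Y|V)\ge H^*(\mu)-\delta$.*

The proofs of all theorems are in the Appendix.

## 4 Computational Limit via Maximum Conditional Entropy

For $J\subseteq[n]$, write $\chi_J(x)=\prod_{j\in J}x_j$. A noisy parity sample is a pair $(x,b)$, where $x$ is uniform on $\{\pm1\}^n$ and $b$ is $\chi_J(x)$ flipped independently with probability $\eta$.

**Assumption 1 (Sparse noisy parity).** *There are $\eta\in(0,1/2)$ and $\beta>0$ such that, for every sufficiently large fixed $k$, no randomized algorithm running in time $O(n^{\beta k})$ recovers every $k$-element set $J$ from such samples with probability $2/3$.*

This is the usual $n^{\Omega(k)}$ conjecture. For comparison, Valiant's algorithm [18] takes time about $n^{0.8k}$.

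**Theorem 2.A (Achievability, after [9, 10]).** *Let $\phi\in\Phi$ satisfy $\phi(s,y)=O(1+\|s\|^2)$, and let $\epsilon>0$. In both models, there is an efficient learner whose risk on every task is at most*
$$\min_{\|A\|_1\le B}\mathbb E\,\phi(A\mathbf X,Y)+\epsilon .$$

**Theorem 2.B (Exact Limit).** *Let $1\le p<2$. For every loss $L$ and every $\mu$ with a finite $p$th moment,*
$$\boxed{\ \mathcal R_p(\mu)=H^*(\mu).\ }$$
*This holds unconditionally for SQ learners, and under Assumption 1 for polynomial-time learners.*

In the hard tasks, both $B$ and the number of nonzero entries of $A$ are independent of $d$. They depend on the exponent of the learner being ruled out.

### 4.1 Factorization of Parity

Norms on the cube are taken with respect to the uniform measure.

**Theorem 3.** *Let $1\le p<2$ and $\kappa,\epsilon>0$. For arbitrarily large $k$, there are mean-zero functions $f,g:\{\pm1\}^k\to\{\pm1\}$ and real polynomials $\tilde f,\tilde g$ of degree at most $\kappa k$ such that*
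$$f(x)g(x)=x_1x_2\cdots x_k,\qquad \|f-\tilde f\|_p\le\epsilon,\qquad \|g-\tilde g\|_p\le\epsilon .$$

This explains the example of Section 2.1. The function $(f+g)/2$ vanishes when the parity is $-1$, and it is a uniform sign when the parity is $1$. It is close to a linear function of $n^{\kappa k}$ monomials, while finding the relevant coordinates takes time $n^{\beta k}$. Since $\kappa$ is arbitrary, no fixed polynomial in the number of features suffices.

### 4.2 Competing with ERM

Let $\ell:\mathbb R^r\times\mathcal Y\to[0,\infty)$ be a benchmark loss. Its convex envelope and the entropy of that envelope are
$$\underline\ell(s,y)=\inf\{\mathbb E\,\ell(S',y):S'\text{ finitely supported},\ \mathbb ES'=s\},\qquad H_{\underline\ell}(v)=\inf_s\sum_yv_y\underline\ell(s,y).$$

**Corollary 1.** *Suppose that $\ell$ is upper semicontinuous and $\ell(s,y)=O(1+\|s\|^p)$ for some $1\le p<2$. Let $c>0$. For SQ learners, and under Assumption 1 for polynomial-time learners, the following are equivalent.*

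1. *For every $\epsilon>0$, some efficient learner has $L$-risk at most $c\inf_{\|A\|_1\le B}\mathbb E\,\ell(A\mathbf X,Y)+\epsilon$ on every task.*
2. *$H(v)\le c\,H_{\underline\ell}(v)$ for all $v\in\Delta$.*

The optimal approximation ratio is therefore
$$\sup_{v:\,H(v)>0}\ \frac{H(v)}{H_{\underline\ell}(v)}.$$
In particular, every efficiently attainable guarantee of this form already follows from a convex surrogate.

### 4.3 Sharpness of the Exponent

For the 0-1 loss and the law $\mu_0$ of Section 2.1, the constant $V=(1/2,1/2)$ is admissible. Hence $H^*(\mu_0)=1/2$.

If a profile is $W_2$-close to $\mu_0$, however, then $\mathbb E|S^2-Y|$ is small. Moreover, $S^2$ is a score for the features $X_iX_j$, with bound $B^2$. Theorem 2.A with $\phi(s,y)=|s-y|$ then gives error near zero. Therefore
$$\mathcal R_p(\mu_0)=\tfrac12\quad(1\le p<2),\qquad \mathcal R_p(\mu_0)=0\quad(p\ge2).$$
The benchmark $\ell(s,y)=|s^2-y|$ has $H_{\underline\ell}\equiv0$, so the same argument shows that Corollary 1 fails at quadratic growth. We do not determine $\mathcal R_p$ for general $\mu$ when $p\ge2$.

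### 4.4 Examples

The dual problem of [1] uses $F_{\boldsymbol\theta}(z)=\max_v\{H(v)+v^Tz\}$. Applied to the score, with an intercept, it has the value
$$H_{\rm FT}(\mu)=\inf_{z\text{ affine}}\mathbb E_\mu\big[F_{\boldsymbol\theta}(z(S))-\boldsymbol\theta(Y)^Tz(S)\big].$$
Each integrand belongs to $\Phi$, so $H^*\le H_{\rm FT}$. The difference is exactly the amount by which an efficient learner can improve this guarantee.

#### 4.4.1 Binary 0-1 Loss: Support Vector Machine

For $\mathcal Y=\{\pm1\}$, condition (3) reduces to $\phi(s,1)+\phi(s,-1)\ge1$. Some affine function $(1+z(s))/2$ then lies between the concave function $1-\phi(s,1)$ and the convex function $\phi(s,-1)$. Hence $\phi(s,y)\ge\frac12(1-yz(s))_+$, and this lower bound itself belongs to $\Phi$. It follows that
$$\mathcal R_p(\mu)=\frac12\inf_{z\text{ affine}}\mathbb E_\mu\,(1-Yz(S))_+\qquad(1\le p<2).$$
Thus the hinge loss gives the exact computational limit for every profile.

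The minimax hinge loss $\max\{0,(1-t)/2,-t\}$ of [1] lies between $\frac12(1-t)_+$ and $(1-t)_+$. Consequently $H_{\rm FT}\le2H^*$: the guarantee of the binary maximum entropy machine is within a factor of two of the best efficient guarantee.

#### 4.4.2 Multiclass 0-1 Loss: Maximum Entropy Machine

No such factor exists for three classes. Let $Y$ be uniform on $\mathbb Z_3$. Given $Y=y$, let $S\in\mathbb R^4$ be uniform on $\{(e_y,1),(e_{y-1},-1)\}$.

The three segments joining these pairs are disjoint. A large multiple of the distance to the $y$th segment therefore belongs to $\Phi$, so $H^*=0$.

Now, with probability $1/2$, relabel $(e_y,1)$ as $y+1$ and $(e_{y-1},-1)$ as $y-1$. This preserves both marginals and the cross-moments, so it preserves $H_{\rm FT}$. The new Bayes error is $1/2$. Hence $H_{\rm FT}\ge1/2$, and the conditioning in (1) is essential.

#### 4.4.3 Logarithmic Loss: Log-concave Links

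Take as actions the distributions of full support. By Gibbs' variational formula, (3) says that $\sum_ye^{-\phi(s,y)}\le1$. The efficient risk is therefore the infimum of the cross-entropy over subprobability models $q(y|s)$ that are log-concave in $s$. Logistic and probit regression are members of this family.

#### 4.4.4 Absolute Loss: Leaky ReLU

Let $\mathcal Y\subset\mathbb R$ contain $0$ and $1$. Take $L(y,a)=|y-a|$ and $\ell(s,y)=|\sigma(s)-y|$. Since
$$\ell(s,y)\ge\lambda|s-\sigma^{-1}(y)|\ge\lambda\ell(s,y),$$
we have $H_{\underline\ell}\ge\lambda H$.

Conversely, $\underline\ell(0,0)=0$. Writing $0$ as an average of $1$ and a point tending to $-\infty$ gives $\underline\ell(0,1)\le\lambda$. At the uniform distribution on $\{0,1\}$, we thus have $H=1/2$ and $H_{\underline\ell}\le\lambda/2$. By Corollary 1, the optimal ratio is $1/\lambda$.

## References

[1] F. Farnia and D. Tse. A minimax approach to supervised learning. NIPS, 2016.

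[2] P. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 2004.

[3] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.

[4] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT, 2023.

[5] I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren. Hardness of learning a single neuron with adversarial label noise. AISTATS, 2022.

[6] R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT, 2022.

[7] S. Ben-David, D. Loker, N. Srebro and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. ICML, 2012.

[8] A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. COLT, 2014.

[9] Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

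[10] P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. ITCS, 2022.

[11] P. Gopalan, M. Prabhakaran and P. Tankala. Universal hardness from masking channels. arXiv:2611.05296, 2026.

[12] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC, 2008.

[13] S. Heilman and P. Ivanisvili. A counterexample to Mendel–Naor heat smoothing for $1<p<2$. arXiv:2612.36345, 2026.

[14] E. Moore and C. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 1956.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

[16] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[17] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[18] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.

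[19] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

## 5 Appendix

### 5.1 Proof of Theorem 1

For an admissible triple, (1) gives $\mathbb E[\mathbf 1(Y=y)S|V]=V_y\,\mathbb E[S|V]$. By conditional Jensen and (3), every $\phi\in\Phi$ satisfies
$$\mathbb E[\phi(S,Y)|V]\ge\sum_yV_y\,\phi(\mathbb E[S|V],y)\ge H(V).$$
Let $G_p$ be the infimum of $\mathbb E_\mu\phi$ over those $\phi\in\Phi$ with growth $O(1+\|s\|^p)$. It is finite, because $\Phi$ contains large constants. We have shown that
$$H^*(\mu)\le\inf_\Phi\mathbb E_\mu\phi\le G_p. \tag{4}$$

Let $\mathcal K$ be the set of pairs $(\nu,h)$ for which some finitely supported admissible triple has $(S,Y)\sim\nu$ and $\mathbb E H(V)\ge h$. Condition (1) is equivalent to
$$\mathbb E\big[b(V)(\boldsymbol\theta(Y)-V)(1,S^T)\big]=0\quad\text{for all continuous }b:\Delta\to\mathbb R. \tag{5}$$
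This is linear in the law of the triple, so $\mathcal K$ is convex.

Give the signed measures with finite $p$th moment the weak topology induced by continuous functions of growth $O(1+\|s\|^p)$. On probability measures, this is the $W_p$ topology. We claim that $(\mu,G_p)$ lies in the closure of $\mathcal K$.

If it does not, strict separation gives such a function $w$ and a real number $a$ with
$$\mathbb E_\mu w-aG_p<\inf_{(\nu,h)\in\mathcal K}(\mathbb E_\nu w-ah).$$
Since $h$ can tend to $-\infty$, we have $a\ge0$. Since every point mass occurs as some $\nu$, we cannot have $a=0$. After scaling and adding a constant to $w$, we obtain
$$\mathbb E_\mu w<G_p,\qquad \mathbb E_\nu w\ge h\quad\text{on }\mathcal K.$$

Fix $s$ and $v$. Take $V\equiv v$ and $Y\sim v$. Given each label, let $S$ have any finitely supported law with mean $s$. This triple is admissible. Taking infima over these laws shows that the convex envelope $\underline w$ satisfies (3); the vertices of $\Delta$ show first that $\underline w\ge0$. Thus $\underline w\in\Phi$ and $0\le\underline w\le w$. This contradicts $\mathbb E_\mu w<G_p$ and proves the claim. The claim and (4) give the last assertion of the theorem.

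Finally, take $p=1$ and a sequence of admissible triples with $P_{S,Y}\to\mu$ in $W_1$ and $\liminf\mathbb EH(V)\ge G_1$. Their laws are tight, so a subsequence converges weakly. The scores are uniformly integrable, so (5) passes to the limit. Since $H$ is continuous, the limit is an element of $\Gamma(\mu)$ with entropy at least $G_1$. By (4), the supremum is attained and equals $G_1$. A nonnegative convex function of linear growth is Lipschitz, which completes the proof. ∎

### 5.2 Proof of Theorem 2.A

We give the multicalibration argument of [9, 10] in the form needed here.

#### 5.2.1 Finding the Partition

Put $X_0=1$ and fix $\alpha\in(0,1]$. Let $\mathcal G\subset\Delta$ be the grid with denominator $N=\lceil16K^2/\alpha^2\rceil$. We maintain a function $U=U(\mathbf X)\in\mathcal G$, initially constant. In each round, estimate all the numbers
$$c_{juy}=\mathbb E\big[\mathbf 1(U=u)\,X_j\,(\mathbf 1(Y=y)-u_y)\big]$$
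to within $\alpha/(4K|\mathcal G|)$. Stop if the estimate of $\sum_{u,y}|c_{juy}|$ is at most $3\alpha/4$ for every $j$. At that point,
$$\sum_{u,y}|c_{juy}|\le\alpha\qquad(0\le j\le d). \tag{6}$$

Otherwise, choose a violating $j$, and let $\xi_u\in\{\pm1\}^K$ hold the signs of its estimates. Then $\mathbb E[X_j\xi_U^T(\boldsymbol\theta(Y)-U)]\ge\alpha/2$. Add $\alpha X_j\xi_U/(2K)$ to $U$, project onto $\Delta$, and round to $\mathcal G$.

The addition decreases $\mathbb E\|\boldsymbol\theta(Y)-U\|_2^2$ by at least $\alpha^2/(4K)$. The projection does not increase it. The rounding moves each coordinate by at most $1/N$, so it adds at most $2K/N\le\alpha^2/(8K)$. The potential is initially at most $2$, so there are at most $16K/\alpha^2$ updates.

For fixed $K$, the number of queries, their inverse tolerance and the cost of evaluating $U$ are polynomial in $d/\alpha$. Empirical averages over fresh samples implement the queries with high probability.

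#### 5.2.2 Bounding the Risk

Write $\pi_u=P(U=u)$ and $q_u=P_{Y|U=u}$. For any score $S$, let $m_u=\mathbb E[S|U=u]$ and $m_{uy}=\mathbb E[S|U=u,Y=y]$.

The case $j=0$ of (6) gives $\sum_u\pi_u\|q_u-u\|_1\le\alpha$. Thus (6) holds with bound $2\alpha$ when $u_y$ is replaced by $q_{uy}$. Summing against the entries of $A$ gives
$$\sum_{u,y}\pi_uq_{uy}\|m_{uy}-m_u\|\le2\alpha B.$$
By convexity and the growth bound, $\phi$ is $\Lambda$-Lipschitz on the ball of radius $B$, with $\Lambda=O(B)$. Jensen's inequality and (3) now give
$$\mathbb E\,\phi(S,Y)\ge\sum_{u,y}\pi_uq_{uy}\phi(m_{uy},y)\ge H(Y|U)-2\alpha B\Lambda .$$

By continuity and compactness, some finite set of actions attains $H$ to within $\epsilon/2$ throughout $\Delta$. Let $R\ge1$ bound their losses. On the cell $U=u$, use the action in this set that is best for $u$. The risk is at most $H(Y|U)+\epsilon/2+2R\alpha$. Taking $\alpha=\min\{1,\epsilon/(4R+4B\Lambda)\}$ completes the proof. ∎

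### 5.3 Proof of Theorem 3

Fix $p\in[1,2)$. Call $(a,b)\in[0,1]^2$ *attainable* if, for every $\epsilon>0$, the conclusion of Theorem 3 holds for arbitrarily large $k$ with $\deg\tilde f\le ak$ and $\deg\tilde g\le bk$. If $(a,b)$ is attainable, so is $(b,a)$.

We will use one elementary estimate. Suppose that the pairs $(h_j,\tilde h_j)$ are independent, with $|h_j|=1$ and $\|h_j-\tilde h_j\|_p\le\epsilon$. Expanding the product and using independence gives
$$\Big\|\prod_{j=1}^m\tilde h_j-\prod_{j=1}^mh_j\Big\|_p\le(1+\epsilon)^m-1. \tag{7}$$

#### 5.3.1 The Initial Gain

**Lemma 1.** *The pair $(a,a)$ is attainable for some $a<1/2$.*

*Proof.* Let $k\equiv1\pmod4$, and put $c=(2-p)/16$ and $D=\lfloor(1-c)k/2\rfloor$. For $z\in\mathbb C$, define
$$u_z(x)=\prod_{j=1}^k\frac{1+izx_j}{\sqrt2},\qquad \omega(z)=e^{ck(1-z^2)/2},$$
$$E(x)=\frac1{2\pi i}\oint_{|z|=e^c}\frac{u_z(x)\,\omega(z)}{z^{D+1}(z-1)}\,dz .$$
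The degree-$j$ part of $u_z$ is $z^j$ times that of $u_1$. For $j>D$, the function $z^{j-D-1}\omega(z)$ is entire and equals $1$ at $z=1$. By Cauchy's formula, $u_1-E$ has degree at most $D$.

To bound $E$, write $z=e^{c+it}$ and $s=\sin t/\cosh c$. Then
$$\tfrac12|1+izx_j|^2=e^c\cosh c\,(1-sx_j).$$
All nonconstant even terms in the binomial series of $(1+s)^{p/2}$ are negative. Therefore
$$\mathbb E(1-sx_j)^{p/2}\le1-\frac{p(2-p)}8s^2=1-2pcs^2 .$$
Together with $\log\cosh c\le c^2/2$, this gives
$$\frac1k\log\|u_z\|_p\le\frac c2+\frac{c^2}4-2cs^2 .$$
Since $c\le1/16$, we have $e^{2c}\cosh^2c\le2$, and so
$$\frac1k\log|\omega(z)|=\frac c2(1-e^{2c})+ce^{2c}\sin^2t\le-c^2+2cs^2 .$$
Finally,
$$\frac1k\log|z^{-D-1}|\le-\frac c2+\frac{c^2}2 .$$
These three bounds sum to $-c^2/4$. By Minkowski's inequality,
$$\|E\|_p\le\frac{e^c}{e^c-1}\,e^{-c^2k/4}.$$

Now $u_1=\exp(i\pi\Sigma/4)$, where $\Sigma=\sum_jx_j$ is odd. Hence $f_0=\sqrt2\,\mathrm{Re}\,u_1$ and $g_0=\sqrt2\,\mathrm{Im}\,u_1$ take values in $\{\pm1\}$. Their product is $\sin(\pi\Sigma/2)$, which equals $x_1\cdots x_k$ because $k\equiv1\pmod4$. Each is within $\sqrt2\|E\|_p$ of a real polynomial of degree at most $D$.

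Set $f=x_{k+1}f_0$ and $g=x_{k+2}g_0$. These have mean zero, and their product is the parity of $k+2$ bits. Their approximants have degree at most $D+1$. Letting $k\to\infty$ proves the lemma with $a=1/2-c/4$. ∎

#### 5.3.2 Composition

**Lemma 2.** *If $(a,b)$ and $(a',b')$ are attainable, so is $\big(aa',\,1-(1-b)(1-b')\big)$.*

*Proof.* Choose $F,G$ on $m$ bits for $(a,b)$, with multilinear approximants $\tilde F,\tilde G$ of error $\epsilon/2$. Then choose $f,g$ on $k$ bits for $(a',b')$, with an error $\epsilon'$ to be specified.

Take $m$ independent blocks of $k$ bits. Write $f_j$, $g_j$ and $\chi_j=f_jg_j$ for the values on block $j$. Since $f$, $g$ and $fg$ all have mean zero, the $2m$ signs $f_j,g_j$ are independent and uniform. The Boolean functions
$$F(f_1,\dots,f_m),\qquad G(f_1,\dots,f_m)\prod_jg_j$$
therefore have mean zero. Their product is $\prod_j\chi_j$, the parity of all $mk$ bits. They are within $\epsilon/2$ of, respectively,
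$$\sum_{|I|\le am}\tilde F_I\prod_{j\in I}f_j,\qquad \sum_{|I|\le bm}\tilde G_I\prod_{j\in I}\chi_j\prod_{j\notin I}g_j ,$$
where $\tilde F_I$ and $\tilde G_I$ are the coefficients of $\tilde F$ and $\tilde G$.

In these sums, replace $f_j$ and $g_j$ by their approximants, and leave $\chi_j$ unchanged. The coefficients are already fixed, so by (7) the additional error is at most $\epsilon/2$ when $\epsilon'$ is small. The first polynomial has degree at most $aa'mk$. The second has degree at most
$$\max_{|I|\le bm}\big(|I|k+(m-|I|)b'k\big)\le\big(1-(1-b)(1-b')\big)mk .\qquad∎$$

#### 5.3.3 Amplification

Composing $h$ copies of the pair in Lemma 1 shows that $(a^h,1-(1-a)^h)$ is attainable. Swap its coordinates, and compose $2^h$ copies of the result. We obtain the attainable pair
$$\Big(\big(1-(1-a)^h\big)^{2^h},\ \ 1-(1-a^h)^{2^h}\Big).$$
Its coordinates are at most $\exp(-(2-2a)^h)$ and $(2a)^h$. Since $a<1/2$, both tend to zero as $h\to\infty$. This proves Theorem 3. ∎

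### 5.4 Proof of Theorem 2.B

If $\phi$ is Lipschitz in $s$, the map $\nu\mapsto\mathbb E_\nu\phi$ is continuous in $W_p$. Theorems 1 and 2.A therefore give $\mathcal R_p(\mu)\le H^*(\mu)$.

For the converse, suppose that a learner with exponent $C$ guarantees risk $\rho<H^*(\mu)$ at distance $\delta$ from $\mu$. Put $\gamma=(H^*(\mu)-\rho)/2$. Let $\eta$ be as in Assumption 1; in the SQ case, take $\eta=1/4$.

#### 5.4.1 A Finite Model of the Profile

Theorem 1 gives a finitely supported admissible triple arbitrarily close to $\mu$. Rename its third coordinate $Z$. We may assume that
$$H(Y|Z)>\rho+\gamma,\qquad \mathbb E[S|Z=z,Y=y]=m_z$$
on the support of $(Z,Y)$, where $m_z$ does not depend on $y$. Perturb the law of $(Z,Y)$ slightly to make its probabilities dyadic, keeping its support and the conditional laws of $S$. Both properties persist.

Next, round the conditional probabilities of $S$ to multiples of $2^{-N}$, and translate each conditional law to restore its mean. For large $N$, this gives functions
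$$s_{z,y}:\{\pm1\}^N\to\mathbb R^r,\qquad s_{z,y}(\xi)=m_z+\sum_{\emptyset\ne I\subseteq[N]}\hat s_{z,y}(I)\prod_{i\in I}\xi_i ,$$
such that $(s_{Z,Y}(\xi),Y)$ has law within $\delta/3$ of $\mu$ when $\xi$ is uniform and independent of $(Z,Y)$. Outside the support of $(Z,Y)$, put $s_{z,y}\equiv m_z$.

The constant term is independent of $y$. This is the only place where the cross-moment constraint is used.

#### 5.4.2 Hiding the Label

Encode each label by a word of $M$ signs, using a repetition code with majority decoding. Under independent flips of rate $\eta$, the decoding error tends to zero as $M\to\infty$. Concatenate $N$ copies of this word to obtain $w(y)\in\{\pm1\}^T$, where $T=NM$. The positions form $N$ groups, one for each copy.

For a $k$-element set $J\subseteq[n]$, define a distribution $P_J$ as follows. Draw $(Z,Y)$. Then draw independent blocks $x^1,\dots,x^T\in\{\pm1\}^n$, where block $t$ has density
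$$1+(1-2\eta)\,w_t(Y)\,\chi_J(x^t) \tag{8}$$
with respect to the uniform measure. Let $P_0$ be the distribution with the same $(Z,Y)$ and independent uniform blocks.

Take $f,g$ from Theorem 3, with parameters chosen below. Write $f_t=f(x^t_J)$, $g_t=g(x^t_J)$ and $\chi_t=f_tg_t$. Under $P_J$, the word $(\chi_t)$ is $w(Y)$ with independent flips of rate $\eta$. Let $\hat Y_i$ be the label decoded from group $i$, and let $\xi_i$ be the product of the $f_t$ in that group.

Under the uniform measure, $f_t$ is independent of $\chi_t$. The density (8) depends on the block only through $\chi_t$. Hence, under $P_J$, the vector $\xi$ is uniform and independent of $(Z,Y)$. Define
$$S^\circ=m_Z+\sum_{\emptyset\ne I\subseteq[N]}\hat s_{Z,\hat Y_{\min I}}(I)\prod_{i\in I}\xi_i . \tag{9}$$
This is a function of $Z$ and the blocks alone. It equals $s_{Z,Y}(\xi)$ when all $N$ decodings are correct, and it is bounded independently of $M$. Fix $M$ so large that the two differ by at most $\delta/3$ in $L^p(P_J)$. The number $T$ is now fixed, independently of $f$, $g$, $k$ and $n$.

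#### 5.4.3 Making the Score Linear

Any function of $\hat Y_i$ is a linear combination of products $\prod_{t\in Q}\chi_t$, with $Q$ contained in group $i$. For each such $Q$,
$$\xi_i\prod_{t\in Q}\chi_t=\prod_{t\in Q}g_t\prod_{t\in(\text{group }i)\setminus Q}f_t .$$
In (9), every occurrence of $\hat Y_i$ is multiplied by $\xi_i$. For each value of $Z$, therefore, $S^\circ$ is a linear combination of products in which every block contributes $1$, $f_t$ or $g_t$. The coefficients do not depend on $f$, $g$, $k$ or $n$.

Given $\kappa>0$, apply Theorem 3 with degree bound $\kappa k/T$ and error $\epsilon$. Replace each $f_t$ and $g_t$ by its approximant, and call the result $\tilde S$. Since $dP_J/dP_0\le2^T$, estimate (7) gives
$$\|\tilde S-S^\circ\|_{L^p(P_J)}\le\delta/3$$
when $\epsilon$ is small. Thus the law of $(\tilde S,Y)$ is within $\delta$ of $\mu$.

Let $\mathbf X$ list all products of an indicator $\mathbf 1(Z=z)$ with a monomial of degree at most $\kappa k$ in the $nT$ bits. This feature map does not depend on $J$. We have $\tilde S=A_J\mathbf X$, and for fixed $k$,
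$$d=O(n^{\kappa k}),\qquad \|A_J\|_1\le B=O(1).$$
The learner must therefore achieve risk at most $\rho$ under every $P_J$. We are free to take $\kappa$ arbitrarily small and then $k$ arbitrarily large.

Under $P_0$, the features are independent of $Y$ given $Z$. Every rule then has risk greater than $\rho+\gamma$. This remains true for the truncated loss $\bar L=\min\{L,R\}$ when the constant $R$ is large. Indeed, if truncation affects an action at a label of positive conditional probability, that action still costs at least $R$ times the least such probability. For large $R$, this exceeds $\max H$.

#### 5.4.4 Polynomial-Time Learners

Suppose that we receive pairs $(x,b)$ that are either noisy parity samples for $J$ or uniformly random. In both cases $b$ is uniform. Draw $(Z,Y)$, and obtain block $t$ by waiting for a sample with $b=w_t(Y)$. This produces an example from $P_J$ in the first case and from $P_0$ in the second, using $2T$ samples on average.

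Run the learner on these examples, and reject if it exceeds its time bound. Estimate the $\bar L$-risk of its output on fresh examples, to within $\gamma/3$ with probability $0.99$. An evaluation that fails or exceeds its time bound is charged $R$. Accept if the estimate is at most $\rho+\gamma/2$.

This test accepts noisy parities with probability at least $0.66$, and uniform samples with probability at most $0.01$. Capping the total waiting time changes these probabilities by $o(1)$. For $\kappa k\ge1$, the running time is $O(n^{C'\kappa k})$, where $C'$ depends only on $C$.

To decide whether $j\in J$, resample coordinate $j$ in every noisy parity sample. The samples become uniform if $j\in J$, and their distribution is unchanged otherwise. Repeating the test $O(\log n)$ times for each $j$ recovers $J$ in time $O(n^{C'\kappa k+2})$. Choosing $\kappa<\beta/(2C')$ and then $k$ large contradicts Assumption 1.

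#### 5.4.5 Statistical Query Learners

We use the orthogonality argument of [19]. By (8), the functions $D_J=dP_J/dP_0-1$ are pairwise orthogonal in $L^2(P_0)$, with squared norms at most $2^T$. For every query $|q|\le1$, Bessel's inequality gives
$$\sum_J\big(\mathbb E_{P_J}q-\mathbb E_{P_0}q\big)^2\le2^T. \tag{10}$$
At tolerance $\tau$, the answer $\mathbb E_{P_0}q$ is therefore valid for all but $2^T/\tau^2$ sets $J$.

Fix the learner's random choices and answer every query according to $P_0$. The whole transcript is valid for all but $O(n^{3C\kappa k})$ sets $J$. Apply (10) once more to $\bar L/R$ for the output rule, averaged over that rule's randomness. With $O(1)$ further exceptions, its risk under $P_J$ exceeds $\rho+\gamma/2$.

If $\kappa<1/(3C)$, the exceptions form a vanishing fraction of the $\binom nk$ sets. Averaging over the learner's random choices gives a set $J$ on which it fails with probability $1-o(1)$, against the oracle that returns the $P_0$ answer whenever that answer is valid. This contradiction completes the proof. ∎

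### 5.5 Proof of Corollary 1

If statement 2 holds, then $c\underline\ell\in\Phi$. Since $\underline\ell\le\ell$, Theorem 2.A gives statement 1.

If statement 2 fails, choose $s$ and $v$ with $c\sum_yv_y\underline\ell(s,y)<H(v)$. By the definition of the envelope, there is a finitely supported profile $\mu$ with
$$Y\sim v,\qquad \mathbb E[S|Y]=s,\qquad c\,\mathbb E_\mu\ell<H(v).$$
The constant $V=v$ is admissible, so $H(v)\le H^*(\mu)$.

Upper semicontinuity and the growth bound make $\nu\mapsto\mathbb E_\nu\ell$ upper semicontinuous in $W_p$. Statement 1, with $\epsilon$ small, would therefore guarantee a fixed risk below $H^*(\mu)$ throughout a neighborhood of $\mu$. This contradicts Theorem 2.B. ∎
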